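\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Sum}{\mathsf{Sum}}
\newcommand{\eps}{\varepsilon}

\title{Mixed Nash Implementation by Finite Deterministic Game Forms when Agents Disagree about the Best Outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study implementation in mixed Nash equilibrium by finite game forms that use neither lotteries nor money. We fix a finite set of utility profiles with strict preferences over outcomes, in none of which all agents have the same favourite. We prove that every lottery is then approximated, as closely as desired, by all the equilibria of some finite deterministic game form. We apply this to societies of at least three agents in which no two agents have the same preferences over lotteries. There, every social choice function can be implemented with probability arbitrarily close to one. If in addition the chosen outcome is always ranked last by fewer than half of the agents, the function can be implemented exactly if and only if it is Maskin monotonic with respect to preferences over lotteries.
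\end{abstract}

\section{Introduction}

\emph{Implementation theory} asks which collective decisions can be obtained as the equilibria of a game designed by someone who does not know the players' preferences. Troquard, van der Hoek and Wooldridge~\cite{THW} pose the problem in its plainest form. There are finitely many outcomes, preferences are linear orders, and a mechanism is a finite table assigning an outcome to each combination of actions. Their logic decides implementability in dominant strategies, where the revelation principle leaves only one table to examine. They also define Nash implementation, for which no such reduction is available.

The classical answer for Nash equilibrium is Maskin's theorem~\cite{Maskin}: monotonicity is necessary, and with three or more agents and no veto power it is sufficient. The proof removes unwanted equilibria by letting the agent who names the largest integer dictate, which requires infinitely many actions. The finite substitute, the modulo game~\cite{Saijo}, removes unwanted pure equilibria but can leave mixed ones. Jackson~\cite{Jackson} criticised both devices and showed that some monotonic functions are implemented by no finite mechanism once mixed equilibria count.

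The general positive results for mixed equilibria that we know give the designer additional instruments. Mezzetti and Renou~\cite{MR} use lotteries and integer games. Abreu and Matsushima~\cite{AM} obtain approximate implementation by finite mechanisms, using lotteries and small fines. Chen, Kunimoto, Sun and Xiong~\cite{CKSX} prove that monotonicity characterises exact implementation by finite mechanisms when lotteries and money are both available, and Banerjee, Chen and Sun~\cite{BCS} treat correlated equilibrium with the same instruments. Kirneva and N\'u\~nez~\cite{KN} implement majority rule between two outcomes using lotteries alone. Our aim is to implement with nothing but a finite table.

The main obstacle is the designer's coin. One can try to let the agents toss it, by adding up numbers that they submit. This is a \emph{jointly controlled lottery}~\cite{AuM}, which Walsh~\cite{Walsh} uses to derandomise mechanisms. Uniform play is then an equilibrium, but implementation concerns all equilibria. Suppose that voter $1$ ranks four candidates in the order $a,b,x,y$, that voter $2$ ranks them $b,a,x,y$, and that the designer wants a fair draw between $x$ and $y$. In any table containing just these two candidates, the voters can settle on $x$. Adding $a$ and $b$ seems to make matters worse, since both voters prefer them to the draw. Nevertheless, their conflict over $a$ and $b$ can be used to keep the draw nearly fair, while $a$ and $b$ are almost never elected.

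We prove three results, for a finite set of utility profiles with strict preferences over outcomes.
\begin{enumerate}
\item Every lottery can be approximated in all equilibria of a finite deterministic game form if and only if the agents never all have the same favourite (Theorem~\ref{th:lottery}).
\item Suppose that this condition holds, that there are at least three agents, and that no two of them have identical preferences over lotteries. Then every social choice function is implemented with probability at least $1-\eps$ by such a game form (Theorem~\ref{th:virtual}). Thus \emph{virtual} implementation~\cite{Matsushima,AS} needs no randomising device in this setting.
\item Suppose also that the chosen outcome is always ranked last by fewer than half of the agents. Then exact implementation by such a game form is possible if and only if the function is monotonic with respect to preferences over lotteries (Theorem~\ref{th:exact}, which uses a weaker assumption).
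\end{enumerate}

Section~\ref{sec:background} fixes the definitions. Section~\ref{sec:lotteries} proves the theorem on lotteries, and Section~\ref{sec:applications} applies it to implementation. Section~\ref{sec:discussion} discusses what remains open. The mechanism for exact implementation is in the Appendix.

\section{Background}\label{sec:background}

Let $N=\{1,\dots,n\}$ be the set of agents and $K$ a set of $m$ outcomes, with $n,m\ge2$. We write $\Delta(K)$ for the set of lotteries and identify outcomes with degenerate lotteries. Distances between lotteries are in total variation.

A \emph{state} is a profile $u=(u_i)_{i\in N}$ of injective utility functions $u_i:K\to[0,1]$, extended to lotteries by expectation. The agents know the state. The designer knows only that it lies in a finite set $\Theta$, whose members induce distinct profiles of preferences over lotteries. We write $t_i=t_i(u)$ for the favourite outcome of agent $i$. Two agents are \emph{rivals} at $u$ if their favourites differ. Throughout, $\kappa$ is the smallest value of $|u_i(x)-u_i(y)|$ with $u\in\Theta$, $i\in N$ and $x\ne y$.

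\begin{definition}[Disagreement and diversity]
$\Theta$ satisfies \emph{disagreement} if at no state all agents have the same favourite; equivalently, every agent always has a rival. It satisfies \emph{diversity} if at no state two agents have the same preferences over lotteries.
\end{definition}

For $m\ge3$, diversity holds for almost all utilities. It allows agents to have the same ranking of outcomes.

\begin{definition}[Game form]
A \emph{game form} consists of a finite set of actions for each agent and a function from action profiles to $K$. In a \emph{stochastic form}, the function takes values in $\Delta(K)$.
\end{definition}

\emph{Equilibrium} always means Nash equilibrium in mixed strategies, so equilibria always exist.

\begin{definition}[Implementation]
A \emph{social choice function} (SCF) is a map $F:\Theta\to K$. A game form \emph{$\eps$-implements} $F$ if at every state $u$, every equilibrium yields $F(u)$ with probability at least $1-\eps$. It \emph{implements} $F$ if this holds with $\eps=0$.
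\end{definition}

\begin{definition}[Monotonicity]\label{def:mon}
A state $u'$ is \emph{valid at} $u$ if, for all agents $i$ and lotteries $Z$,
\[
u'_i(Z)\le u'_i(F(u'))\quad\text{implies}\quad u_i(Z)\le u_i(F(u')).
\]
$F$ is \emph{monotonic} if $F(u')=F(u)$ whenever $u'$ is valid at $u$.
\end{definition}

This is Maskin's condition on the space of lotteries. It is implied by the ordinal condition used in~\cite{THW}, where $Z$ ranges over outcomes only.

\begin{remark}\label{rem:top}
If an agent can secure his favourite with probability at least $1-\delta$, then every equilibrium yields it with probability at least $1-\delta/\kappa$. Indeed, his equilibrium loss is at most $\delta$, and every other outcome costs him at least $\kappa$.
\end{remark}

\section{Lotteries without a coin}\label{sec:lotteries}

\begin{theorem}[Simulation of lotteries]\label{th:lottery}
The following are equivalent.
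\begin{enumerate}
\item[(i)] $\Theta$ satisfies disagreement.
\item[(ii)] For every $Z\in\Delta(K)$ and $\eps>0$ there is a game form in which, at every state, every equilibrium yields a lottery within $\eps$ of $Z$. Moreover, every agent has a mixed action that yields a lottery within $\eps$ of $Z$ whatever the others do.
\end{enumerate}
\end{theorem}

To see that (ii) implies (i), take $Z$ uniform and $\eps<1/m$. Every outcome then occurs in the table, and a common favourite would be the outcome of a pure equilibrium. For the rest of this section we assume disagreement and prove (ii).

We first pretend that the designer can refer to each agent's favourite, and show how to make the agents supply this information. We then turn the conflict between favourites into a fair coin.

\subsection{Schemes}

Let $K^+=K\cup\{\star_1,\dots,\star_n\}$. A \emph{scheme} is a stochastic form with values in $\Delta(K^+)$. It is \emph{deterministic} if its values lie in $K^+$. A lottery is regarded as a scheme with one action profile. At a state $u$, a scheme can be played in two ways.
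\begin{itemize}
\item In the \emph{sincere game}, $\star_i$ stands for $t_i(u)$. We write $Z[u]$ for the lottery on $K$ obtained in this way from $Z\in\Delta(K^+)$.
\item In the \emph{named game}, each agent $i$ chooses, along with his action, a \emph{name} in $K$, and $\star_i$ stands for this name. The name is \emph{true} if it is $t_i(u)$.
\end{itemize}
The named game of a deterministic scheme is an ordinary game form. Switching to the true name never hurts an agent. But a false name that is never used can serve as a threat in equilibrium, and we shall have to exclude this.

A scheme is \emph{$\delta$-centred at $Z$} if every agent has a mixed action that yields a distribution on $K^+$ within $\delta$ of $Z$, whatever the others do. It \emph{$\delta$-simulates $Z$ on $\Theta'\subseteq\Theta$} if, in addition, every sincere equilibrium at every $u\in\Theta'$ yields a lottery within $\delta$ of $Z[u]$.

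\begin{definition}[Realisable lottery]
$Z\in\Delta(K^+)$ is \emph{realisable} if for every $\delta>0$ there is a deterministic scheme, $\delta$-centred at $Z$, with the following property. At every state $u$, every named equilibrium yields a lottery within $\delta$ of $Z[u]$, and all names are true with probability at least $1-\delta$.
\end{definition}

The realisable lotteries form a closed set. Theorem~\ref{th:lottery} follows once we know that this set contains $\Delta(K)$.

We build schemes in stages. Partition the profiles of a first stage into product sets, called \emph{records}, and attach a scheme $\Gamma_R$ to every record $R$. Unless stated otherwise, records are single profiles. An action of the composite scheme consists of a first-stage action and an action for every $\Gamma_R$. In the named game, each agent has one name for all stages.

\begin{lemma}[Continuations]\label{lem:cont}
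Take a sincere or named equilibrium of a composite scheme, and a record $R$ of positive probability. The play in $\Gamma_R$, conditional on $R$ and including any names, is an equilibrium of $\Gamma_R$. Each pure strategy in the support that can lead to $R$ earns, conditional on $R$, the payoff of that equilibrium.
\end{lemma}

\begin{proof}
Since $R$ is a product set, the agents remain independent given $R$. A profitable deviation in $\Gamma_R$ can be taken to use the true name. The deviator can adopt it whenever his first action is compatible with $R$, and he loses nothing at other records. The last assertion holds because all strategies in the support of an equilibrium are best replies.
\end{proof}

Suppose that some profiles of a scheme are designated as \emph{checked}. A named equilibrium is \emph{audited} if a checked profile and a false name never occur together.

\begin{lemma}[Substitution]\label{lem:subst}\leavevmode
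\begin{enumerate}
\item[(a)] Let $\Gamma$ $\eps$-simulate $Z$ on $\Theta'$. If $\delta$ is small enough and each value of $\Gamma$ is replaced by a scheme that $\delta$-simulates it on $\Theta'$, the result $2\eps$-simulates $Z$ on $\Theta'$.
\item[(b)] Suppose that for every $\eps>0$, $Z$ is $\eps$-simulated on $\Theta$ by a scheme whose checked values are realisable, whose other values lie in $K$, and whose audited equilibria use only true names. Then $Z$ is realisable. In particular, this applies if all values are realisable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:cont}, each continuation reached in equilibrium is within $\delta$ of the value it replaces. By centring, a deviator can ensure the same in every continuation. Hence the first stage of an equilibrium is a $2\delta$-equilibrium of $\Gamma$. As $\delta\to0$, every limit point of such profiles is an equilibrium of $\Gamma$. The claim follows by compactness and the finiteness of $\Theta$. Errors in centring add up.

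(b) Replace each checked value by a scheme realising it to within $\delta$. At each checked profile reached in equilibrium, all names are true with probability at least $1-\delta$. The first-stage actions and names therefore form a $3\delta$-equilibrium of the original named game, whose outcome is within $2\delta$ of the actual one. Every limit point is an audited equilibrium. Its names are true, so its actions form a sincere equilibrium, and we conclude as in (a). For the last assertion, declare all profiles checked.
\end{proof}

For a rational $\lambda=p/q\in(0,1)$, let $\Sum(\lambda;\Gamma,\Gamma')$ be the following jointly controlled lottery. Every agent picks a residue modulo $q$. Play continues with $\Gamma$ if the sum lies in $\{0,\dots,p-1\}$, and with $\Gamma'$ otherwise. Each agent can make the probability of $\Gamma$ exactly $\lambda$.

\subsection{True names}

The next lemma says that when one agent can bring about an event that matters to everybody, no equilibrium strategy avoids that event.

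\begin{lemma}\label{lem:exposure}
Take a named equilibrium of a composite scheme whose first-stage profiles are divided into hits and misses. Let $k\in N$, $x\in K\setminus\{t_k\}$, $\lambda>0$ and $\eta\le\lambda\kappa^2/100$. Suppose that:
\begin{enumerate}
\item after each hit that occurs, the outcome is $t_k$ with probability at least $1-\kappa/4$;
\item after each miss that occurs, the outcome is $x$ with probability at least $1-\eta$;
\item agent $k$ has a deviation worth at least $u_k(x)+\lambda\kappa/2-\eta$.
\end{enumerate}
Then the probability $p$ of a hit is positive, and every pure strategy in any agent's support hits with probability at least $p/2$.
\end{lemma}

\begin{proof}
Agent $k$ earns at most $u_k(x)+p+\eta$. So $p\ge\lambda\kappa/4$, and $\eta\le p\kappa/25$. Fix an agent $j$ and put $d=|u_j(t_k)-u_j(x)|\ge\kappa$. By Lemma~\ref{lem:cont}, a strategy $s$ in his support that hits with probability $p_s$ has a payoff whose distance from $u_j(x)$ lies between $\frac34dp_s-\eta$ and $\frac54dp_s+\eta$. All these strategies have the same payoff, and one of them hits with probability at least $p$. Hence $p_s\ge\frac35p-\frac{8\eta}{5\kappa}\ge p/2$.
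\end{proof}

\begin{definition}[Prize]
A \emph{prize for $k$} is a deterministic scheme in whose named game, at every state, $k$ can secure $t_k$ with probability at least $1-\kappa^2/4$, and no equilibrium yields a degenerate lottery.
\end{definition}

By Remark~\ref{rem:top}, every equilibrium of a prize for $k$ yields $t_k$ with probability at least $1-\kappa/4$. By compactness, there is also a $\rho\in(0,1]$ such that in every equilibrium \emph{every} agent $j$ earns at most $u_j(t_j)-\rho$.

\begin{lemma}\label{lem:prize}
Every agent has a prize.
\end{lemma}

\begin{proof}
Identify $K$ with $\mathbb Z_m$. Each agent $j$ picks $y_j\in K$ and $\nu_j\in\{1,\dots,L\}$, where $L\ge4n/\kappa^2$. The outcome is the sum of the $y_j$ over all $j$ with $\nu_j=\nu_k$, including $k$. Agent $k$ obtains the required probability by choosing $y_k=t_k$ and $\nu_k$ uniformly.

Suppose that an equilibrium yields $x$ with certainty. Take an agent $j$ with $t_j\ne x$ and an action in his support. If it gives $\nu_j=\nu_k$ with positive probability, he gains by adding $t_j-x$ to $y_j$. Otherwise he gains by choosing $y_j=t_j-x$ and a number that $k$ uses.
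\end{proof}

\begin{lemma}[Chains]\label{lem:chain}
Let $\Pi_1,\dots,\Pi_r$ be prizes for agents $k_1,\dots,k_r$, among whom every agent occurs. For every $i\in N$ and $\delta>0$ there is a prize $W$ for $i$, $\delta$-centred at $\star_i$, such that in every named equilibrium at a state $u$:
\begin{enumerate}
\item[(a)] the name of $i$ is true, and the outcome is $t_i$ with probability at least $1-\delta$;
\item[(b)] if $k_l$ is a rival of $i$, and the name of an agent $j$ is false with probability at most $\delta'$ in every named equilibrium of $\Pi_l$ at $u$, then it is false with probability at most $2\delta'+\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho$ work for all the $\Pi_l$. Put $W_{r+1}=\star_i$, $W_l=\Sum(\lambda_l;\Pi_l,W_{l+1})$ and $W=W_1$. Writing $\Lambda_l=\lambda_l+\dots+\lambda_r$, choose the weights so that
\[
\Lambda_1/\rho\le\min\{\delta,\kappa^2/4\},\qquad \Lambda_{l+1}/\rho\le\lambda_l\kappa^2/100 .
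\]
Then $W_l$ is $\Lambda_l$-centred at $\star_i$. In a named equilibrium of $W_l$, each strategy in the support of $i$ thus earns at least $u_i(t_i)-\Lambda_l$. By Lemma~\ref{lem:cont}, it loses at least $\rho$ conditional on reaching one of the $\Pi$'s. It therefore reaches $\star_i$ with probability at least $1-\Lambda_l/\rho>0$, and so its name is true. This proves (a).

Let $k_l$ be a rival of $i$. Apply Lemma~\ref{lem:exposure} to $W_l$, with the profiles leading to $\Pi_l$ as hits, $x=t_i$, $\lambda=\lambda_l$ and $\eta=\Lambda_{l+1}/\rho$. The first two conditions have been verified. For the third, $k_l$ picks a uniform residue, and then uses his guarantees of $t_{k_l}$ in $\Pi_l$ and of $\star_i$ in $W_{l+1}$; recall that the name of $i$ is true.

It follows that $\Pi_l$ is reached with probability $p>0$. If the name of $j$ is false with probability $f$ in $W_l$, then $fp/2\le\delta'p$. Since $W_l$ is reached in $W$ with probability at least $1-\Lambda_1/\rho$, this proves (b). Finally, $i$ has a rival, so one of the $\Pi$'s is reached and the outcome is not degenerate. Hence $W$ is a prize for $i$.
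\end{proof}

\begin{proposition}\label{prop:star}
Every $\star_i$ is realisable.
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:chain} three times. From the prizes of Lemma~\ref{lem:prize} we obtain, for every $j$, a prize $W^1_j$ in which the name of $j$ is true. From the $W^1_j$ we obtain, for every $k$, a prize $W^2_k$ in which the name of each rival of $k$ is false with probability at most $\delta$. From all the $W^1_j$ and $W^2_k$ we obtain a prize $W^3_i$ for $i$.

If $j$ is a rival of $i$, then by way of $W^1_j$ his name is false in $W^3_i$ with probability at most $\delta$. If $t_j=t_i$, any rival $k$ of $i$ is a rival of $j$, and $W^2_k$ gives the bound $3\delta$. Thus $W^3_i$ realises $\star_i$ to within $3n\delta$.
\end{proof}

We next obtain lotteries that can be shifted in favour of a rival. Fix $i$. For $\lambda=(\lambda_j)_{j\ne i}$, define $P(\lambda)$ by starting from $Q=\star_i$ and, for each $j\ne i$ in increasing order, replacing $Q$ with $(1-\lambda_j)Q+\lambda_j\star_j$. Let $B_\tau$ be the open box $\tau^j<\lambda_j<2\tau^j$.

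\begin{lemma}\label{lem:P}
For all small $\tau$ and all $\lambda\in B_\tau$, the lottery $P(\lambda)$ is realisable. If $k$ is a rival of $i$ at $u$, then increasing $\lambda_k$ within $B_\tau$ makes $P(\lambda)[u]$ strictly better for $k$ and strictly worse for $i$.
\end{lemma}

\begin{proof}
By closedness we may take $\lambda$ rational for the first assertion. Consider step $j$. If $j$ is a rival of $i$, then $j$ strictly prefers $t_j$ to $Q[u]$, and $i$ has the opposite strict preference. If $t_j=t_i$ and $Q[u]\ne t_i$, then $i$ strictly prefers $t_j$. In this case the least rival $k$ of $i$ strictly prefers $Q[u]$: his gain over $t_i$ is at least $\kappa\tau^k/2-2n\tau^{k+1}>0$.

So either the two options coincide, or each is strictly preferred by an agent who can enforce the odds $\lambda_j$. Every sincere equilibrium of $\Sum(\lambda_j;\star_j,Q)$ therefore yields exactly the intended mixture. Proposition~\ref{prop:star} and Lemma~\ref{lem:subst}(b) give realisability by induction. Finally, $P$ is affine in $\lambda_k$, with slope a positive multiple of $\star_k-Q$, where $Q$ is the lottery before step $k$.
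\end{proof}

\subsection{A fair coin}

Fix $i$ again. In the \emph{coin game}, each $j\ne i$ picks $r_j\in\mathbb Z_4$, and $i$ picks $h_j\in\mathbb Z_4$ for each $j\ne i$. Put $d_j=r_j-h_j$. Let $s_j=1$ if $d_j\in\{0,1\}$ and $s_j=-1$ otherwise, and let $\pi_j\in\{0,1\}$ be the parity of $d_j$. The coin shows $b=\prod_js_j$. Given two families of lotteries indexed by $\pi=(\pi_j)_{j\ne i}$, the outcome is $X_\pi$ if $b=1$ and $Y_\pi$ if $b=-1$.

Every agent can make the coin fair by playing uniformly. If the agents try to bias it, $i$ and a rival chase each other around $\mathbb Z_4$, each changing the parity while preserving the sign. This resembles the cycle in Shapley's game~\cite{Shapley}.

\begin{lemma}[Coin]\label{lem:coin}
Suppose that no agent is indifferent between $X[u]$ and $Y[u]$, and let $k\ne i$. For every $\eps>0$ there is $\delta>0$ with the following property. Let all $X_\pi$ and $Y_\pi$ be within $\delta$ of $X$ and $Y$, respectively. Suppose that at $u$, raising $\pi_k$ from $0$ to $1$ never helps $i$ and never hurts $k$ in either family, and that both effects are strict in the family near the lottery that $i$ prefers. Then $|\mathbb Eb|\le\eps$ in every sincere equilibrium at $u$.
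\end{lemma}

\begin{proof}
Otherwise there is a sequence of families with $\delta\to0$ and equilibria $\sigma^\nu$ with $|\mathbb Eb|>\eps$. We may assume that the $\sigma^\nu$ have the same supports and converge to some $\sigma$. Call an action \emph{used} if it is in these supports. Every used action is a best reply to $\sigma$ in the limit game with values $X$ and $Y$. Adding $2$ to one $r_j$ reverses the coin and preserves $\pi$, so by symmetry we may assume $\mathbb E_\sigma b>0$. Since everyone can make the coin fair, everyone strictly prefers $X[u]$. In the limit game, all agents thus maximise $\mathbb Eb$.

For $j\ne i$, the actions $r$ and $r+2$ cannot both be best replies. So $j$ uses one value or two adjacent values. Agent $i$ can then obtain $b=1$ with certainty. It follows that every used action gives $b=1$ almost surely against $\sigma$. For a used action of $i$, the signs $s_j$ are independent, so each of them is almost surely constant. Adding $2$ to two of his coordinates changes neither $b$ nor $\pi$. We may therefore replace his actions by equivalent ones for which all these constants are $1$.

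Choose values $h^*$ of $h_k$ and $r^*$ of $r_k$ that have positive probability under $\sigma$, and represent them by integers with $r^*-h^*\in\{0,1\}$. Every used $h_k$ lies in $\{r^*-1,r^*\}$, and every used $r_k$ lies in $\{h^*,h^*+1\}$. Let $h$ and $r$ be the least used values. Then $r-h\in\{0,1\}$. Given any used actions of $i$ and $k$, the probability under $\sigma^\nu$ that all the other signs equal $1$ tends to one.

Suppose that $r=h$. When $k$ plays $r$, he faces $d_k\in\{0,-1\}$. Let him play $r+1$ instead. The change from $0$ to $1$ preserves $b$ and raises $\pi_k$. This never hurts him, and helps him when $b=1$. The change from $-1$ to $0$ turns $b=-1$ into $b=1$ with probability tending to one. For large $\nu$, he strictly gains against every used action of $i$.

Suppose that $r=h+1$. A used action of $i$ with $h_k=h$ faces $d_k\in\{1,2\}$. Let him increase $h_k$ by one. The change from $1$ to $0$ preserves $b$ and lowers $\pi_k$. The change from $2$ to $1$ turns $b=-1$ into $b=1$ with probability tending to one. So he strictly gains for large $\nu$. Both cases contradict equilibrium.
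\end{proof}

Repeated tosses produce rare events. For $Z\in\Delta(K^+)$ and an integer $e\ge0$, put
\[
Z_e(\lambda)=(1-2^{-e})Z+2^{-e}P(\lambda),\qquad \Theta_Z=\{u\in\Theta: Z[u]\ne t_i(u)\}.
\]

\begin{lemma}[Dilution]\label{lem:dilute}
Fix $i$ and $Z$, and let $\tau$ be small enough. For all $e\ge0$, $\lambda\in B_\tau$ and $\eps>0$, there is a scheme that $\eps$-simulates $Z_e(\lambda)$ on $\Theta_Z$. Its profiles are divided into misses, with value $Z$, and hits, with values in $P(B_\tau)$. Every agent can make the probability of a hit exactly $2^{-e}$.
\end{lemma}

\begin{proof}
Take $\tau$ so small that Lemma~\ref{lem:P} applies and, on $\Theta_Z$, agent $i$ strictly prefers every member of $P(B_\tau)$ to $Z$. The case $e=0$ is trivial. Assume the claim for $e$.

For every $j$ and $u$, the polynomial $\lambda\mapsto u_j(P(\lambda)[u])$ is not constant: for a rival $k$ of $i$, its derivative in $\lambda_k$ at $0$ is $u_j(t_k)-u_j(t_i)\ne0$. After an arbitrarily small change of $\lambda$, we may thus assume that nobody is ever indifferent between $Z_e(\lambda)$ and $Z$.

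Play the coin game with $X_\pi=Z_e(\lambda+\delta\pi)$ and $Y_\pi=Z$. At each state in $\Theta_Z$, Lemma~\ref{lem:P} shows that Lemma~\ref{lem:coin} applies, with $k$ any rival of $i$ at that state. For small $\delta$, the game simulates $Z_{e+1}(\lambda)$ as closely as we wish. Now use Lemma~\ref{lem:subst}(a) to substitute for each $X_\pi$ the scheme given by the induction hypothesis.
\end{proof}

\subsection{Realising every lottery}

The constant scheme $y$ does not show that an outcome $y$ is realisable, because it leaves the names free.

\begin{proposition}\label{prop:y}
Every $y\in K$ is realisable.
\end{proposition}

\begin{proof}
For each agent $k$, let $\Phi_k$ be a scheme from Lemma~\ref{lem:dilute} with $i=k$, $Z=y$ and exponent $e_k$, whose hits have values within $\kappa/4$ of $\star_k$. It can be chosen to simulate $y$ on all of $\Theta$ as closely as we wish. This follows from that lemma when $t_k\ne y$, and from Remark~\ref{rem:top} when $t_k=y$.

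Let $\Psi_{n+1}=y$, and obtain $\Psi_k$ from $\Phi_k$ by continuing with $\Psi_{k+1}$ after every miss. By Lemma~\ref{lem:subst}(a) and downward induction, $\Psi_k$ can simulate $y$ arbitrarily closely. Since $\Psi_{k+1}$ is chosen after $\Phi_k$, we may also require it to be $\kappa\eta_k$-centred at $y$, where $\eta_k=2^{-e_k}\kappa^2/100$.

Declare checked the profiles of $\Psi_1$ that end in a hit. Their values are realisable by Lemma~\ref{lem:P}. By Lemma~\ref{lem:subst}(b), it remains to show that an audited equilibrium uses only true names.

Let $k$ be the \emph{last} agent with $t_k\ne y$. Each play either ends in a hit before $\Psi_k$, in which case its names are true, or enters a copy of $\Psi_k$. The conditional play in such a copy is again an audited equilibrium. We apply Lemma~\ref{lem:exposure} to it, with $x=y$, $\lambda=2^{-e_k}$ and $\eta=\eta_k$. The first condition holds because names are true after hits. The second is trivial if $k=n$, and otherwise follows from Remark~\ref{rem:top}, since $t_{k+1}=y$. For the third, $k$ gives his true name, makes the probability of a hit $2^{-e_k}$, and uses the centring of $\Psi_{k+1}$. Thus every strategy in the support leads to a hit with positive probability, and its name is true.
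\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lottery}]
The realisable lotteries form a closed set containing $K$. It suffices to show that if $X$ and $Y$ are realisable, so is $(X+Y)/2$.

First, $(1-2^{-e})X+2^{-e}\star_i$ is realisable for all $i$ and $e$. Indeed, as $\tau$ and $\eps$ tend to zero, the schemes of Lemma~\ref{lem:dilute} simulate it arbitrarily closely on $\Theta_X$. At the other states it equals $t_i$, and Remark~\ref{rem:top} gives the same conclusion. All values of these schemes are realisable, so Lemma~\ref{lem:subst}(b) applies.

Doing this for $i=1,\dots,n$ in turn, we approximate $X$ by realisable lotteries that give positive weight to every $\star_i$. By closedness, we may assume that $X$ and $Y$ both have this property. By disagreement, $X[u]$ and $Y[u]$ are then never degenerate. Taking $i=1$, we have $\Theta_X=\Theta_Y=\Theta$. Hence $X_e(\lambda)$ and $Y_e(\lambda')$ are realisable for all $\lambda,\lambda'\in B_\tau$, by Lemmas~\ref{lem:dilute} and~\ref{lem:subst}(b).

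As in the proof of Lemma~\ref{lem:dilute}, choose $\lambda,\lambda'$ so that nobody is ever indifferent between these two lotteries. Play the coin game with $X_\pi=X_e(\lambda+\delta\pi)$ and $Y_\pi=Y_e(\lambda'+\delta\pi)$. By Lemmas~\ref{lem:P}, \ref{lem:coin} and~\ref{lem:subst}(b), their midpoint is realisable. Now let $e\to\infty$.
\end{proof}

\section{Applications}\label{sec:applications}

From now on, $n\ge3$ and $\Theta$ satisfies disagreement and diversity. We measure the utility of agent $i$ at $u$ by $v_i\cdot Z$, where $v_i=v_i(u)\in\mathbb R^K$ is the Euclidean unit vector with coordinate sum zero that represents his preferences. Let $V$ be the finite set of all these vectors, and let $\gamma>0$ be the least value of $1-v\cdot v'$ over distinct $v,v'\in V$.

\subsection{Removing the lotteries from a mechanism}

Let $g$ be a stochastic form whose profiles are partitioned into records, that is, product sets, on which $g$ is constant. Build a game form $g^\delta$ as follows. The agents play $g$. If the resulting lottery is degenerate, it is the outcome. Otherwise they play a game form, one for each record, that approximates the lottery as in Theorem~\ref{th:lottery}, with payoff errors at most $\delta$.

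Given a mixed profile $\sigma$ of $g$, call a deviation from an action in its support \emph{safe} if, against each profile in the others' support, it is strictly profitable in $g$, or preserves the record, or preserves a degenerate outcome, and the first case occurs at least once.

\begin{lemma}\label{lem:remove}
Let $\sigma$ be the first stage of an equilibrium of $g^\delta$. Then $\sigma$ is an equilibrium of a game whose payoffs depend only on the record, differ from those of $g$ by at most $\delta$, and equal those of $g$ at degenerate outcomes. In particular, if $\delta$ is small enough, $\sigma$ admits no safe deviation.
\end{lemma}

\begin{proof}
At a record of positive probability, take the payoffs of the continuation equilibrium from Lemma~\ref{lem:cont}. An agent can obtain his payoff there with any first action compatible with the record, because the conditional play of the others is the same. At the remaining records take the payoffs of $g$, reduced by $\delta$ if the lottery is not degenerate. Every agent can secure these. So a profitable deviation in this game gives one in $g^\delta$. For the last assertion, let $2\delta$ be smaller than every positive payoff difference in $g$.
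\end{proof}

\subsection{Virtual implementation}

We adapt the dictator lotteries and small fines of Abreu and Matsushima~\cite{AM}, with the fines paid in probability. Let $q=|\Theta|$, place the states at the points $1/q,2/q,\dots,1$, and let $M$ be a multiple of $q$. Each agent reports a vector $z_i\in V$ and a \emph{position} $p_i$ in the grid $I=\{0,1/M,\dots,1\}$. Let $p^*(z)$ be the location of the state described by $z$, or $0$ if there is none. Let $\mu$ be the $\lceil n/2\rceil$-th smallest position. For nonempty $T\subseteq N$ and $d\in I^T$, let $L$ be the set of agents with maximal $d_j$, and put
\[
\varphi_T(d)=-\frac1{|L|}\sum_{j\in L}z_j-\frac1n\sum_{j\in T}d_jz_j .
\]
This vector has norm at most $2$.

\begin{lemma}[Fines]\label{lem:fines}
Suppose that $z$ is truthful. If $j\in L$ lowers $d_j>0$ by $1/M$, then $v_j\cdot\varphi_T$ strictly increases. If $|L|\ge2$, it increases by at least $\gamma/n$.
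\end{lemma}

\begin{proof}
The second term improves strictly. We have $v_j\cdot z_j=1$ and, by diversity, $v_j\cdot z_l\le1-\gamma$ for $l\ne j$. If $L=\{j\}$, the first term was already as bad as possible. Otherwise $j$ leaves $L$, and it improves by at least $\gamma/|L|$.
\end{proof}

Let $\bar x$ be the uniform lottery and $\alpha=\gamma/(10n)$. We consider stochastic forms in which the agents send $z$, $p$ and possibly other messages. The other messages determine whether a profile is \emph{open}. If it is not, its record does not depend on $z$ or $p$. If it is, the outcome is
\begin{equation}\label{eq:g}
(1-\eps)G(\mu)+\eps\Bigl(\bar x+\frac1{2m}\Bigl[\frac1n\sum_jz_j+\alpha\,\varphi_N\bigl((|p_j-p^*(z)|)_j\bigr)+\alpha\psi\Bigr]\Bigr).
\end{equation}
Here a lottery $G(\omega)$, depending only on the other messages, is given for every state $\omega$. We interpolate $G$ linearly between the locations of the states and keep it constant on $[0,1/q]$. The vector $\psi$ has coordinate sum zero and norm at most $2$, and does not depend on $p$. The square bracket has norm at most $2$, so \eqref{eq:g} is a lottery.

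\begin{lemma}\label{lem:learn}
Let $M>4qmn/(\eps\alpha\gamma)$, and let $\sigma$ admit no safe deviation at $u$. In every open profile in its support, $z$ is truthful and all positions are at $u$.
\end{lemma}

\begin{proof}
At an open profile, correcting a false $z_i$ gains at least $\frac{\eps}{2m}(\gamma/n-8\alpha)>0$. So $z$ is truthful in all open profiles in the support. Among these profiles, choose a position $p_i$ farthest from $u$. If it is not at $u$, move it one step towards $u$.

Lemma~\ref{lem:fines} applies at every open profile in the support that contains this action. If $\mu$ stays fixed, the move is strictly profitable. If $\mu$ moves, another agent had the same position, because $p_i$ was extreme and $n\ge3$. The gain from the fine is then at least $\eps\alpha\gamma/(2mn)$, while the change in $G$ costs less than $2q/M$. So the deviation is safe, a contradiction.
\end{proof}

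\begin{theorem}[Virtual implementation]\label{th:virtual}
Let $n\ge3$, and let $\Theta$ satisfy disagreement and diversity. For every $\eps>0$, every SCF on $\Theta$ is $\eps$-implemented by a finite deterministic game form.
\end{theorem}

\begin{proof}
Let all profiles be open, with $G(\omega)=F(\omega)$ and $\psi=0$. By Lemmas~\ref{lem:remove} and~\ref{lem:learn}, for small $\delta$ the median $\mu$ is at the true state $u$ in every equilibrium of $g^\delta$. The lottery \eqref{eq:g} then gives $F(u)$ probability at least $1-\eps$, and it is approximated as closely as we wish. As $\eps$ is arbitrary, the theorem follows.
\end{proof}

Disagreement cannot be dropped here: a common favourite that occurs in the table is always an equilibrium outcome.

\subsection{Monotonicity and exact implementation}

\begin{definition}[Support]
Let $S(u)$ be the set of agents who do not rank $F(u)$ last at $u$. The SCF $F$ is \emph{well supported} if every $S(u)$ has at least two members and any two of these sets intersect.
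\end{definition}

This holds whenever the chosen outcome is always ranked last by fewer than half of the agents.

\begin{theorem}[Exact implementation]\label{th:exact}
Let $n\ge3$, let $\Theta$ satisfy disagreement and diversity, and let $F$ be a well supported SCF on $\Theta$. Then $F$ is implemented by a finite deterministic game form if and only if it is monotonic.
\end{theorem}

\begin{proof}
Necessity is Maskin's argument. An equilibrium at $u'$ yields $F(u')$, and it remains an equilibrium at any state at which $u'$ is valid.

For sufficiency, we construct a stochastic form in which a profile is open when someone objects to a proposed outcome. An objection allows the designer to learn the state by Lemma~\ref{lem:learn}, and this is used to rule out every equilibrium in which objections occur. The incentives are strict enough to survive Lemma~\ref{lem:remove}. The construction and its analysis are in the Appendix.
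\end{proof}

\begin{example}
Suppose that every state has a Condorcet winner, an outcome that beats every other by a strict majority, and let $F$ select it. This function is monotonic, and every $S(u)$ is a strict majority. Under the assumptions of this section, there is thus a finite table in which every mixed equilibrium elects the Condorcet winner with certainty.
\end{example}

\section{Discussion and perspectives}\label{sec:discussion}

We have shown that, on a finite domain, conflict about the best outcome is enough to replace the designer's randomising device, up to an arbitrarily small error. In exact implementation this error arises only out of equilibrium.

This bears on the programme of logical mechanism design in~\cite{THW}. Implementability quantifies over game forms of unbounded size, while their formulae describe a single direct mechanism. Ordinal monotonicity is their formula $\mathsf{MON}$, with its conjunctions restricted to the domain. Disagreement and being well supported are likewise finite conditions on ballots and outcomes. By Theorem~\ref{th:exact}, for $n\ge3$ these three conditions certify implementability on every finite diverse set of utility profiles representing the domain.

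Several limitations remain. Our game forms depend on $\Theta$ and are very large, and we give no bound on their size. We do not know whether one game form can serve for all utilities that represent given rankings. We do not claim that the assumptions of Theorem~\ref{th:exact} are necessary. In particular, we leave open exact implementation with two agents, for correspondences, and on domains containing states with a common favourite.

\section*{Appendix: Proof of Theorem~\ref{th:exact}}

Let $F$ be monotonic and well supported. Every state is valid at itself. If $u'$ is valid at $u$, then $F(u')=F(u)$ and $S(u')\subseteq S(u)$.

\paragraph{Committees.}
Each agent casts a \emph{ballot} $b_i\in\Theta$. A nonempty set $T$ of agents is \emph{closed} if $S(b_j)\subseteq T$ for all $j\in T$. This notion adapts the blocs of Kirneva and N\'u\~nez~\cite{KN}. Any two closed sets meet, and their intersection is closed. So there is a least closed set $T$, the \emph{committee}, and it has at least two members. A non-member cannot change the committee by changing his ballot. Consequently a member who changes his ballot remains a member.

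The \emph{hearing} is $h=(T,(b_j)_{j\in T})$, and its \emph{proposal} is the lottery $x_h=|T|^{-1}\sum_{j\in T}F(b_j)$. A hearing is \emph{valid at $u$} if all its ballots are. In that case $x_h=F(u)$ and $T\subseteq S(u)$, since minimality gives $T=\bigcup_{j\in T}S(b_j)$. If the hearing is invalid at $u$, some agent in $S(u)$ has a ballot invalid at $u$. Otherwise $S(u)$ would be closed and would contain $T$.

\paragraph{Test lotteries.}
For each hearing $h$, member $i\in T$ and states $\omega,c$, we choose a lottery $y_i(h,\omega,c)$ such that:
\begin{enumerate}
\item[(T1)] if $h$ is invalid at $\omega$, it is $t_i(c)$;
\item[(T2)] if $h$ is valid at $\omega$, it is strictly worse than $x_h$ for $i$ at $\omega$;
\item[(T3)] if $h$ is invalid at $c$, then $\sum_{i\in T}v_i(c)\cdot(y_i(h,\omega,c)-x_h)>0$.
\end{enumerate}

Suppose that $h$ is invalid at $\omega$. Then (T1) makes every term in (T3) nonnegative. If all vanish, $x_h$ is the favourite at $c$ of all members, and $F(b_j)=x_h$ for all $j\in T$. Every such $b_j$ is then valid at $c$: the agents in $S(b_j)$ rank $x_h$ first at $c$, and for the others the only lottery weakly below $x_h$ at $b_j$ is $x_h$ itself. So (T3) holds.

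Suppose that $h$ is valid at $\omega$. Since $T\subseteq S(\omega)$, there are lotteries satisfying (T2) arbitrarily close to $x_h$. If some $b_j$ with $j\in T$ is invalid at $c$, there are an agent $i$ and a lottery $Z$ that $i$ ranks weakly below $x_h$ at $b_j$ and strictly above it at $c$. Necessarily $i\in S(b_j)\subseteq T$. By validity, $Z$ is weakly below $x_h$ for $i$ at $\omega$. Mixing in a little of his worst outcome at $\omega$ makes both comparisons strict. Use this lottery for $i$, and lotteries very close to $x_h$ for the other members.

\paragraph{Punishments.}
Fix $0<\beta<\kappa/(2n^2)$. Let $Q_i(\omega)$ put weight $1-i\beta$ on the worst outcome of $i$ at $\omega$, and weight $i\beta$ on $\bar x$. Comparing utilities with that of his worst outcome shows:
\begin{enumerate}
\item[(Q)] at $\omega$, an agent $i\in S(\omega)$ strictly prefers to $Q_i(\omega)$ every $Q_j(\omega)$ with $j>i$, and every lottery that gives $F(\omega)$ probability at least $1/(2n)$.
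\end{enumerate}

\paragraph{The stochastic form.}
Agent $i$ sends $b_i$, $z_i$ and $p_i$. For every possible hearing in which he is a member, he also sends a \emph{level} $\ell_i\in I$ and a \emph{claim} $c_i\in\Theta$. Only the levels and claims for the actual hearing $h$ are read. A member \emph{objects} if $\ell_i>0$.

If nobody objects, the outcome is $x_h$. Otherwise the profile is open, and the outcome is \eqref{eq:g}, with $\psi=\varphi_T((1-\ell_j)_{j\in T})$ and $G$ defined as follows. Put $\ell=\max_{j\in T}\ell_j$ and
\[
H(\omega)=x_h+\frac1{2n}\sum_{j\text{ objects}}\bigl(y_j(h,\omega,c_j)-x_h\bigr).
\]
If $h$ is valid at $\omega$, let $G(\omega)=H(\omega)$. Otherwise let
\[
G(\omega)=(1-\ell)H(\omega)+\ell\,Q_i(\omega),
\]
where $i$ is the least agent in $S(\omega)$ whose ballot is invalid at $\omega$.

The record of a profile specifies the ballots and the levels for $h$. If the profile is open, it also specifies the claims for $h$, $z$ and $p$. Records are product sets on which the outcome is constant.

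We choose $\eps$ small compared with the finitely many strict gaps in (T2), (T3) and (Q), divided by $2n$. We then choose $M$ large, and finally $\delta$ small. We show that $g^\delta$ implements $F$.

Let $\sigma$ be the first stage of an equilibrium at $u$, and say that a profile \emph{occurs} if it is in the support of $\sigma$. By Lemma~\ref{lem:remove} there is no safe deviation. By Lemma~\ref{lem:learn}, in every open profile that occurs, $z$ is truthful and $\mu$ is at $u$. Changing the level or claim for a hearing $h$ preserves the record of every profile with another hearing.

\medskip\noindent\textbf{Claim 1.} \emph{No profile with a hearing valid at $u$ and an objection occurs.}

Otherwise, let an objector set his level for that hearing to zero. By (T2), this is strictly profitable at every occurring profile with this action and this hearing, whether or not other objections remain. The deviation is safe.

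\medskip\noindent\textbf{Claim 2.} \emph{No profile with a hearing invalid at $u$ and no objection occurs.}

Suppose that one occurs, with hearing $h$. For each member $i$, consider the following deviation: whenever his level for $h$ is zero, he raises it to $1/M$ and claims $u$.

At an occurring open profile with hearing $h$ where the deviation applies, it is strictly profitable. Indeed, $\ell$ is unchanged, $H(u)$ weakly improves by (T1), and $\psi$ strictly improves by Lemma~\ref{lem:fines}.

At a profile with hearing $h$ and no objection, the median $\mu$ is arbitrary, but it is the same for all the deviators. Up to an error $O(\eps+1/M)$, the sum of their gains is $1/(2n)$ times a convex combination over $\omega$ of the sums in (T3), with $c=u$. It is therefore positive.

For small $\delta$, all these strict inequalities persist in the game of Lemma~\ref{lem:remove}. The sum of the members' expected gains in that game is positive, which contradicts equilibrium.

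\medskip\noindent\textbf{Claim 3.} \emph{In every open profile that occurs, all members have level $1$.}

Fix a hearing $h$ invalid at $u$. Among the occurring profiles with hearing $h$, all of which are open by Claim~2, choose a member and an action with the least level. If this level is below $1$, raise it by $1/M$, with claim $u$ if the level was zero.

At every occurring profile with this action and hearing, $H(u)$ weakly improves, and $\psi$ strictly improves by Lemma~\ref{lem:fines}. The maximum $\ell$ changes only if all members had the same level. In that case the gain from $\psi$ is at least $\eps\alpha\gamma/(2mn)$, since $|T|\ge2$, while the change in $\ell$ costs less than $2/M$. The deviation is safe. Together with Claim~1, this proves the claim.

\medskip\noindent\textbf{Claim 4.} \emph{No open profile occurs.}

Suppose otherwise. Let $i$ be the least agent in $S(u)$ who casts a ballot invalid at $u$ in some occurring open profile, and fix his action there. At every occurring open profile with this action, $G(u)=Q_i(u)$, by Claims~1 and~3. Let $i$ change his ballot to $u$.

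At an occurring profile with this action and no objection, the hearing is valid by Claim~2. So $i$ is not a member, and the outcome remains $F(u)$.

At an open profile where $i$ is not a member, the hearing and its levels are unchanged, and $G(u)$ becomes $Q_j(u)$ for some $j>i$.

At an open profile where $i$ is a member, he remains one. The new proposal and the new $H(u)$ then give $F(u)$ probability at least $1/(2n)$. Up to $\eps$, the new outcome is one of these two lotteries, or a mixture of $H(u)$ with some $Q_j(u)$, $j>i$.

By (Q), the deviation is strictly profitable in the last two cases. It is therefore safe, a contradiction.

\medskip
By Claims~2 and~4, every profile that occurs has a hearing valid at $u$ and no objection. Its outcome in $g$ is the degenerate lottery $F(u)$, which is therefore also its outcome in $g^\delta$. \qed

\end{document}
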